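# The Price of Privacy for Hierarchical Clustering on Every Public Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the weight privacy model with all weights at least one, Deng, Gao, Upadhyay, Wang and Zhou approximate Dasgupta's objective within $O(\log n/\varepsilon)$ in exponential time and within $O(\log^{1.5}n/\varepsilon)$ in polynomial time. Since the graph is public in this model, we ask for the best private ratio on each given graph. For every fixed $\varepsilon$, we determine it up to a constant factor. Reset each edge $e$ to weight one, independently, with probability $1/(1+e^{\varepsilon w_e})$. The best private ratio is the largest factor by which this can lower the expected optimum. The same test describes the trade-off between multiplicative and additive error. As a result, there is no graph on which a trusted curator, or approximate privacy with $\delta\le\varepsilon/n$, beats input perturbation by more than a constant factor. The price of privacy is $\Theta(\sqrt{\log n})$ on the path and $\Theta(\log n/\varepsilon)$ in the worst case. Our optimal algorithm takes exponential time. For polynomial time, we show that the worst-case prices of privacy and computation multiply: a private ratio of $o(\log^{1.5}n)$ would give a non-private ratio of $o(\sqrt{\log n})$.

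## 1 Introduction

Hierarchical clustering (HC) arranges the vertices of a similarity graph into a tree of nested clusters. Dasgupta's objective [Das16] charges each edge its weight times the size of the smallest cluster containing it. When the similarities come from personal data, the tree should be differentially private (DP). Imola et al. [IEM+23] showed that edge-level privacy forces additive error $\Omega(n^2/\varepsilon)$, which can far exceed the optimum.

Deng et al. [DGU+25] found a model with purely multiplicative guarantees. The graph is public, the weights are private as in [Sea16], and every weight is at least one. Their algorithm pads each edge by $10\log n/\varepsilon$, adds Laplace noise, and clusters the result. It loses $O(\log n/\varepsilon)$ to the padding and, in polynomial time, another $O(\sqrt{\log n})$ to the non-private solver [CC17]. They asked whether the ratio can be reduced, how it trades against additive error, and whether approximate DP helps.

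The padding ignores the public graph, although the graph clearly matters. On a clique the optimum is $\Omega(n^3)$, so the additive error $O(n^2\log n/\varepsilon)$ of [IEM+23] already gives ratio $1+o(1)$. On a path the optimum can be $O(n\log n)$, and the known additive guarantees, including the recent one in [EKK+26], say nothing. This suggests our question: *what property of the public graph determines the price of privacy?* For fixed $\varepsilon$ the price lies between $1$ and $O(\log n)$, so a useful answer cannot lose a logarithmic factor.

**Our Results.** The answer is a percolation parameter. Given weights $w$, let each edge independently *collapse* to weight $1$ with probability $1/(1+e^{\varepsilon w_e})$, and call the result $w^{\downarrow\varepsilon}$. The *collapse ratio* of $G$ is
$$\kappa_\varepsilon(G)=\sup_{w\ge 1}\ \frac{\mathsf{OPT}(w)}{\mathbb E\,\mathsf{OPT}(w^{\downarrow\varepsilon})}.$$

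> **Result 1** (Informal Statement of Theorem 1). For fixed $\varepsilon$ and every connected graph $G$, the best ratio of an $\varepsilon$-DP algorithm on $G$ is $\Theta(\kappa_\varepsilon(G))$. The upper bound only post-processes Laplace-noised weights. The lower bound holds for all $(\varepsilon,\delta)$-DP algorithms with $\delta\le\varepsilon/n$.

The constants are absolute for $\varepsilon\ge1$. For smaller $\varepsilon$, the two bounds are within a factor $O(1/\varepsilon)$. Theorem 1 also covers mixed multiplicative and additive error.

Finding the price on a given graph now requires no mechanism design. Even the path has an intermediate value.

> **Result 2** (Informal Statement of Theorem 2). For fixed $\varepsilon\le1$, the best private ratio on the $n$-vertex path is $\Theta(\sqrt{\log n})$.

Finally, one might hope to add the two losses of [DGU+25] rather than multiply them. We show that the product is necessary.

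> **Result 3** (Informal Statement of Theorem 3). Some planar graphs require ratio $\Omega(\log n/\varepsilon)$. Moreover, a polynomial-time private algorithm with ratio $r\log n/\varepsilon$ gives a randomized polynomial-time non-private algorithm with ratio $O(r)$.

The padding of [DGU+25] gives the converse for any non-private solver. Hence, up to a polynomial change in $n$, the best efficient private ratio is $\Theta(\log n/\varepsilon)$ times the best efficient non-private one. To our knowledge, no lower bound growing with $n$ was known for the ratio in this model at fixed $\varepsilon$. Appendix B discusses further related work.

### 1.1 Our Techniques

**The lower bound.** A private algorithm cannot tell whether a given edge has collapsed. It therefore pays a constant fraction of the original weight of each edge it cuts, while the optimum uses the collapsed edges. This is a one-coordinate reconstruction argument in the style of [Sea16, IPR26].

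**The algorithm.** The main task is to show that no distribution of weights, however correlated, is harder than independent collapses. Given a distribution, we fit to it the maximum-likelihood mixture of Laplace kernels. We then choose a center $u$ by the exponential mechanism [MT07], with the fitted mixture as its prior.

The optimality conditions of such a fit are classical [Bla72, Lin83], and their link to the exponential mechanism appears in [Mir12]. We observe that they make the edges much lighter than $u$ a *spread* random set, in the sense of [ALWZ21, FKNP21]. A planting calculation as in [MNSZ22] and Marton's sequential coupling [Mar86] then place these edges inside an independent collapse of $u$. The loss is a constant per edge of the solution, and the unit minimum weight pays for it.

The minimax theorem turns this into one mechanism for all inputs. We run that mechanism on noisy weights. Being private itself, it cannot overfit the noise, as in adaptive data analysis [DFH+15]. This replaces the logarithmic padding.

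**The polynomial-time lower bound.** We subdivide the edges of a non-private instance into long paths of weight $W=\Theta(\log n/\varepsilon)$, and then apply a collapse. The optimum cuts each path at price $1$. A private algorithm pays $\Omega(W)$, and it must still decide which paths to cut.

## 2 Preliminaries

Throughout, $G=(V,E)$ is a public, simple, connected graph with $n\ge2$ vertices and $m$ edges. Weights lie in $\mathcal W=[1,\infty)^E$, and $w(F)=\sum_{e\in F}w_e$. We assume exact real arithmetic and sampling. Asymptotic notation hides absolute constants unless $\varepsilon$ is said to be fixed.

**Definition 1** (Dasgupta's objective). An HC tree $T$ is a rooted binary tree with leaf set $V$. Let $x_e(T)$ be the number of leaves under the lowest common ancestor of the endpoints of $e$. Put $\mathsf{cost}_w(T)=\sum_e w_ex_e(T)$ and $\mathsf{OPT}(w)=\min_T\mathsf{cost}_w(T)$.

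**Definition 2** (Privacy and accuracy). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(w)\in\mathcal C]\le e^\varepsilon\Pr[\mathcal A(w')\in\mathcal C]+\delta$$
for all output sets $\mathcal C$ and all $w,w'\in\mathcal W$ with $\|w-w'\|_1\le1$. We write $\varepsilon$-DP when $\delta=0$. The algorithm is *$(\alpha,\beta)$-accurate* on $G$ if
$$\mathbb E\,\mathsf{cost}_w(\mathcal A(w))\le\alpha\,\mathsf{OPT}(w)+\beta\quad\text{for all }w\in\mathcal W.$$
The *price of privacy* $\rho_{\varepsilon,\delta}(G)$ is the infimum of the $\alpha$ for which some $(\varepsilon,\delta)$-DP algorithm is $(\alpha,0)$-accurate on $G$.

Since $2\le x_e(T)\le n$, every tree costs at most $n\cdot\mathsf{OPT}(w)$. A guarantee that fails with probability at most $1/n$ therefore also holds in expectation, with $\alpha+1$ in place of $\alpha$.

**Definition 3** (Robustness). The graph $G$ is *$(\alpha,\beta)$-robust at rate $\varepsilon$* if
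$$\mathsf{OPT}(w)\le\alpha\,\mathbb E\,\mathsf{OPT}(w^{\downarrow\varepsilon})+\beta\quad\text{for all }w\in\mathcal W.$$

Thus $\kappa_\varepsilon(G)$ is the least valid $\alpha$ when $\beta=0$. Robustness at one rate implies robustness at every larger rate, because $\mathsf{OPT}$ is monotone. Also, with probability at least $1/2$, no edge heavier than $2\ln n/\varepsilon$ collapses. Hence
$$\kappa_\varepsilon(G)\le2\max\{1,\,2\ln n/\varepsilon\}.\tag{1}$$

An *$s$-separator* is a set of edges whose removal leaves components of at most $s$ vertices. Let $g_s(w)$ be the minimum weight of an $s$-separator. A *scale* is a power of two $s$ with $1\le s<n$. Put
$$\Sigma(w)=\sum_{\text{scales }s}s\,g_s(w).$$
The following is a dyadic form of the level decomposition in [CC17, RP17]. Its proof, in Appendix A, also applies to multigraphs.

**Proposition 2.1.**
1. For every tree $T$ and $s\ge1$, the set $\{e:x_e(T)>s\}$ is an $s$-separator.
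2. Given an $s$-separator $F_s$ for each scale, one can build in polynomial time a tree of cost at most $2\sum_s s\,w(F_s)$.
3. $\Sigma(w)/2\le\mathsf{OPT}(w)\le2\Sigma(w)$.

We use the Laplace mechanism, post-processing, basic composition and group privacy in their standard forms [DR14]. The density of $\mathsf{Lap}(b)$ is $e^{-|z|/b}/(2b)$.

## 3 A Private Algorithm for Every Graph

**Theorem 1** (Formalization of Result 1). *There is an absolute constant $C$ such that the following holds. Let $\varepsilon>0$, $\eta=\max\{1,\varepsilon\}$, $0\le\delta\le\varepsilon/n$, $\alpha\ge1$ and $\beta\ge0$.*

*(a) If $G$ is $(\alpha,\beta)$-robust at rate $\eta$, then the $\varepsilon$-DP algorithm SmoothTree-DP below is $(C\alpha\eta/\varepsilon,\ C\beta\eta/\varepsilon)$-accurate on $G$.*

*(b) If some $(\varepsilon,\delta)$-DP algorithm is $(\alpha,\beta)$-accurate on $G$, then $G$ is $(\frac52\alpha,\frac52\beta)$-robust at rate $\varepsilon$, and hence at rate $\eta$.*

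*In particular,*
$$\tfrac25\,\kappa_\eta(G)\le\tfrac25\,\kappa_\varepsilon(G)\le\rho_{\varepsilon,\delta}(G)\le\rho_{\varepsilon,0}(G)\le C\max\{1,1/\varepsilon\}\,\kappa_\eta(G).$$

For $\varepsilon\le1$, inequality (1) recovers the exponential-time ratio $O(\log n/\varepsilon)$ of [DGU+25]. We prove (a) in this section and (b) in Section 4.

The algorithm works on the grid
$$\mathcal Y=\Big\{1+\frac{i}{16\eta}:\ i=0,1,\dots,n^3\Big\}^E.$$
A *table* $\tau$ assigns to each $y\in\mathcal Y$ a distribution $\tau_y$ on trees. It is *smooth* if $\tau_y(T)\le3\tau_{y'}(T)$ for all $T$ whenever $y$ and $y'$ differ by one grid step in one coordinate.

> **SmoothTree-DP: An $\varepsilon$-DP Algorithm for Hierarchical Clustering**
>
> **Input:** Graph $G$, weights $w$, privacy parameter $\varepsilon$, additive allowance $\beta\ge0$.
>
> 1. Without reading $w$, use linear programming to find a smooth table $\tau$ that minimizes $a$ subject to $\mathbb E_{T\sim\tau_y}\mathsf{cost}_y(T)\le a\,\mathsf{OPT}(y)+3\beta$ for all $y\in\mathcal Y$.
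> 2. Release $w'=w+Z'$ and $w''=w+Z''$, where all noise coordinates are independent $\mathsf{Lap}(2/\varepsilon)$.
> 3. If $\max_e w'_e>2n^3/\varepsilon$, return a tree minimizing $\mathsf{cost}_{w''}$.
> 4. Otherwise, let $i_e$ be $\lceil\varepsilon w''_e/8\rceil$ clipped to $[0,n^3]$. Set $y_e=1+i_e/(16\eta)$ and return $T\sim\tau_y$.

Only Step 2 reads the weights, and it treats each edge separately, so no curator is needed. The linear program has $n^{O(m)}$ variables and constraints. We first show that its value is $O(\alpha)$.

### 3.1 Choosing a Center

**Lemma 3.1.** *Let $\pi$ be a distribution on a finite set $\mathcal W_0\subset\mathcal W$, and let $\eta\ge1$. There is a randomized map from $y\in\mathcal W_0$ to centers $u\in\mathcal W$ such that*
$$\Pr[u\mid y]\le e^{16\eta\|y-y'\|_1}\Pr[u\mid y']\quad\text{for all }y,y'\in\mathcal W_0.\tag{2}$$
*Moreover, when $y\sim\pi$, every center $u$ of positive probability satisfies*
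$$\mathbb E[y_e\mid u]\le3u_e\quad\text{for all }e\in E,\tag{3}$$
$$\Pr[\,y_e\le u_e/3\text{ for all }e\in A\mid u\,]\le e^{-4\eta\,u(A)}\quad\text{for all }A\subseteq E.\tag{4}$$

*Proof.* Let $R$ be an integer bounding all coordinates in $\mathcal W_0$. Put $U=\{1,\dots,R\}^E$ and $k(u,y)=e^{-8\eta\|u-y\|_1}$. Choose a distribution $\mu$ on $U$ that maximizes $\sum_y\pi(y)\ln z(y)$, where $z(y)=\sum_u\mu(u)k(u,y)$. Define
$$\Pr[u\mid y]=\mu(u)k(u,y)/z(y).$$
Both $k(u,\cdot)$ and $z(\cdot)$ change by a factor of at most $e^{8\eta\|y-y'\|_1}$ between $y$ and $y'$. This gives (2).

For $v\in U$, let $\Psi(v)=\sum_y\pi(y)k(v,y)/z(y)$. The derivative of the objective toward the point mass at $v$ is $\Psi(v)-1$, so $\Psi(v)\le1$. Since $\sum_u\mu(u)\Psi(u)=1$, we have $\Psi(u)=1$ on the support of $\mu$. The law of $y$ given such a $u$ is therefore $\pi(y)k(u,y)/z(y)$. Consequently,
$$\mathbb E\left[\frac{k(v,y)}{k(u,y)}\ \middle|\ u\right]=\Psi(v)\le1\quad\text{for every }v\in U.$$
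If each $v_e$ lies between $u_e$ and $y_e$, the ratio inside the expectation equals $e^{8\eta\|u-v\|_1}$. By Markov's inequality,
$$\Pr[\,v_e\text{ lies between }u_e\text{ and }y_e\text{ for all }e\mid u\,]\le e^{-8\eta\|u-v\|_1}.\tag{5}$$

For (3), obtain $v$ from $u$ by raising coordinate $e$ by an integer $t\ge0$. Then (5) gives $\Pr[y_e\ge u_e+t\mid u]\le e^{-8t}$; if $u_e+t>R$, the probability is zero. Hence $\mathbb E[y_e\mid u]\le u_e+\sum_{t\ge0}e^{-8t}\le3u_e$.

For (4), we may assume $u_e\ge3$ on $A$, since otherwise the event is empty. Take $v_e=\lceil u_e/3\rceil$ on $A$ and $v_e=u_e$ elsewhere. The event in (4) implies the event in (5). Finally, $u_e-\lceil u_e/3\rceil\ge u_e/2$ for every integer $u_e\ge3$. ∎

### 3.2 Coupling with Independent Collapses

The next lemma shows that, under (4), unexpectedly light edges help the optimum at most a constant factor more than independent collapses do.

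**Lemma 3.2.** *Let $\mathcal F$ be a nonempty family of subsets of $E$, and put $g(w)=\min_{F\in\mathcal F}w(F)$. Fix $u\in\mathcal W$ and $\eta\ge1$. If a finitely supported random vector $y\in\mathcal W$ satisfies (4), then*
$$\mathbb E\,g(u^{\downarrow\eta})\le4\,\mathbb E\,g(y).$$

*Proof.* Let $F=F(y)$ attain $g(y)$, and let $S=\{e\in F:y_e\le u_e/3\}$. Put $p_e=e^{-4\eta u_e}$ and $p^A=\prod_{e\in A}p_e$. By (4), $\Pr[A\subseteq S]\le p^A$ for all $A$. Since all weights are at least one, $|S|\le g(y)$.

Independently of $y$, let $X$ contain each edge $e$ independently with probability $p_e$. Let $P$ be the law of $X$, and let $Q$ be the law of $J=S\cup X$.

**Claim 3.3.** $\mathrm{KL}(Q\,\|\,P)\le\mathbb E\,g(y)$.

*Proof.* Let $S'$ be an independent copy of $S$. For every $I\subseteq E$,
$$Q(I)/P(I)=\mathbb E_{S'}\big[\mathbf 1\{S'\subseteq I\}/p^{S'}\big].$$
Given $S$ and $S'$, the event $S'\subseteq S\cup X$ has probability $p^{S'\setminus S}$. Jensen's inequality in $X$ therefore gives
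$$\mathrm{KL}(Q\|P)\le\mathbb E_S\ln\mathbb E_{S'}\frac1{p^{S\cap S'}}\le\mathbb E_S\ln\sum_{A\subseteq S}\frac{\Pr[A\subseteq S']}{p^A}\le\mathbb E|S|\cdot\ln2\le\mathbb E\,g(y).\qquad\square$$

Order the edges. Let $r_e$ be the probability that $e\in J$, given the restriction of $J$ to the earlier edges. Let $q_e=1/(1+e^{\eta u_e})$ be the collapse probability.

Generate two sets edge by edge, using independent uniform variables $\theta_e\in[0,1]$. Put $e$ in $J$ if $\theta_e<r_e$, and put $e$ in $D$ if $\theta_e<q_e$. Then $J$ has law $Q$, and $D$ has the law of the collapsed set. Finally, draw $y$ from its original conditional law given $J$. Then $y$ has its original law, and $S\subseteq J$.

The binary divergence satisfies $\mathrm{kl}(r\|p)\ge r(\ln(r/p)-1)$. If $r>q_e$, then
$$\ln(r/p_e)-1\ge3\eta u_e-\ln2-1\ge u_e.$$
Thus $u_e(r-q_e)_+\le\mathrm{kl}(r\|p_e)$ for all $r\in[0,1]$. By the chain rule and Claim 3.3,
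$$\mathbb E\,u(J\setminus D)=\sum_eu_e\,\mathbb E(r_e-q_e)_+\le\sum_e\mathbb E\,\mathrm{kl}(r_e\|p_e)=\mathrm{KL}(Q\|P)\le\mathbb E\,g(y).$$

Now collapse the edges of $D$ and evaluate $F$. An edge of $F\setminus S$ has weight at most $u_e<3y_e$. An edge of $S\cap D$ has weight $1\le y_e$. Every other edge of $F$ lies in $J\setminus D$. Hence
$$g(u^{\downarrow\eta})\le3g(y)+u(J\setminus D),$$
and taking expectations proves the lemma. ∎

**Lemma 3.4.** *If $G$ is $(\alpha,\beta)$-robust at rate $\eta$, then the linear program in Step 1 has value at most $48\alpha$.*

*Proof.* Fix a distribution $\pi$ on $\mathcal Y$. Consider the table that draws $u$ as in Lemma 3.1 and outputs an optimal tree $T_u$ for $u$. It is smooth by (2), since a grid step has length $1/(16\eta)$ and $e<3$.

Condition on $u$, and apply Lemma 3.2 to the $s$-separators at each scale. With Proposition 2.1, this gives
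$$\mathbb E\,\mathsf{OPT}(u^{\downarrow\eta})\le2\,\mathbb E\,\Sigma(u^{\downarrow\eta})\le8\,\mathbb E[\Sigma(y)\mid u]\le16\,\mathbb E[\mathsf{OPT}(y)\mid u].$$
By (3) and robustness,
$$\mathbb E[\mathsf{cost}_y(T_u)\mid u]\le3\,\mathsf{OPT}(u)\le48\alpha\,\mathbb E[\mathsf{OPT}(y)\mid u]+3\beta.$$
So for every $\pi$, some smooth table satisfies
$$\mathbb E_{y\sim\pi}\big[\mathbb E_{T\sim\tau_y}\mathsf{cost}_y(T)-48\alpha\,\mathsf{OPT}(y)-3\beta\big]\le0.$$
The smooth tables form a polytope, and this expression is affine in each of $\pi$ and $\tau$. By the minimax theorem, one smooth table satisfies the inequality for all $\pi$, and in particular for all point masses. ∎

### 3.3 The Complete Analysis

**Lemma 3.5.** *Suppose that $G$ is $(\alpha,\beta)$-robust at rate $\eta$ and that $\max_ew_e\le3n^3/\varepsilon$. Then the tree $T$ defined by Step 4 satisfies*
$$\mathbb E\,\mathsf{cost}_w(T)=O(\eta/\varepsilon)\cdot(\alpha\,\mathsf{OPT}(w)+\beta).$$

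*Proof.* Fix an edge $e$ and condition on the other coordinates of $Z''$. The variable $\xi=\varepsilon Z''_e/8$ has density $2e^{-4|\xi|}$. Let $h(\xi)$ be the conditional expectation of $x_e(T)$.

Moving from $0$ to $\xi$ changes $i_e$ by at most $|\xi|+1$. By smoothness, $h(\xi)$ is within a factor $3^{1+|\xi|}\le3e^{2|\xi|}$ of $h(0)$. Integrating gives
$$\mathbb E[h\,\mathbf 1_{\xi<0}]\le3h(0)\qquad\text{and}\qquad\mathbb E[h\,\mathbf 1_{\xi\ge0}]\ge h(0)/9.$$
Thus $\mathbb E\,h\le28\,\mathbb E[h\,\mathbf 1_{\xi\ge0}]$.

Let $K=128\eta/\varepsilon$. When $\xi\ge0$ we have $i_e\ge\varepsilon w_e/8$, because $\varepsilon w_e/8\le n^3$. In that case $w_e\le Ky_e$, and so
$$w_e\,\mathbb E\,x_e(T)\le28K\,\mathbb E[y_ex_e(T)].$$
Summing over the edges and applying Lemma 3.4,
$$\mathbb E\,\mathsf{cost}_w(T)\le28K\big(48\alpha\,\mathbb E\,\mathsf{OPT}(y)+3\beta\big).$$
Finally, $\mathbb E\,y_e\le1+(\varepsilon w_e/8+9/8)/(16\eta)\le2w_e$. Evaluating an optimal tree for $w$ under $y$ gives $\mathbb E\,\mathsf{OPT}(y)\le2\,\mathsf{OPT}(w)$. ∎

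**Privacy guarantee of SmoothTree-DP.** Each release in Step 2 is $(\varepsilon/2)$-DP, and the rest is post-processing.

**Approximation guarantee of SmoothTree-DP.** The tree defined by Step 3 has additive error at most $n\|Z''\|_1$, whose mean is at most $n^3/\varepsilon$. If $\max_ew_e\ge n^3/\varepsilon$, its expected cost is therefore at most $2\,\mathsf{OPT}(w)$. Call Step 3 *suitable* in this case. Call Step 4 suitable if $\max_ew_e\le3n^3/\varepsilon$, so that Lemma 3.5 applies.

The choice of step depends only on $Z'$, which is independent of both trees. An unsuitable step is chosen only if some $|Z'_e|$ exceeds $n^3/\varepsilon$. This has probability at most $me^{-n^3/2}\le1/n$, so it contributes at most $\mathsf{OPT}(w)$ to the expected cost. This proves Theorem 1(a). ∎

## 4 A Matching Lower Bound for Every Graph

**Lemma 4.1.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/n$. Let $w\in\mathcal W$, $y=w^{\downarrow\varepsilon}$ and $T=\mathcal A(y)$. Then*
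$$\mathbb E\,\mathsf{cost}_w(T)\le\tfrac52\,\mathbb E\,\mathsf{cost}_y(T).$$

*Proof.* Fix $e$ and condition on the other coordinates of $y$. Let $a$ and $b$ be the expectations of $x_e(T)$ when $e$ does and does not collapse, respectively.

The two inputs are joined by $k=\lceil w_e-1\rceil\le w_e$ neighboring steps. By group privacy, an event of probability $\sigma$ without the collapse has probability at most
$$e^{k\varepsilon}\sigma+\delta\,\frac{e^{k\varepsilon}-1}{e^\varepsilon-1}\le e^{\varepsilon w_e}\Big(\sigma+\frac1n\Big)$$
with the collapse. Sum this over the events $\{x_e(T)\ge j\}$ for $j=1,\dots,n$. Since $b\ge2$, we obtain
$$a\le e^{\varepsilon w_e}(b+1)\le\tfrac32e^{\varepsilon w_e}b.$$
The collapse probability $q$ satisfies $qe^{\varepsilon w_e}=1-q$. Therefore
$$w_e\,\mathbb E\,x_e(T)=w_e\big(qa+(1-q)b\big)\le\tfrac52(1-q)\,w_eb\le\tfrac52\,\mathbb E[y_ex_e(T)].$$
Remove the conditioning and sum over the edges. ∎

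**Proof of Theorem 1(b).** For every $w$, Lemma 4.1 and accuracy give
$$\mathsf{OPT}(w)\le\mathbb E\,\mathsf{cost}_w(T)\le\tfrac52\big(\alpha\,\mathbb E\,\mathsf{OPT}(w^{\downarrow\varepsilon})+\beta\big).\qquad∎$$

## 5 The Price of Privacy on the Path

**Theorem 2** (Formalization of Result 2). *The path $P_n$ has $\kappa_1(P_n)=\Theta(\sqrt{\log n})$. Hence, for $\varepsilon\le1$ and $\delta\le\varepsilon/n$,*
$$\Omega(\sqrt{\log n})\le\rho_{\varepsilon,\delta}(P_n)\le O(\sqrt{\log n}/\varepsilon).$$

*Proof.* By Theorem 1, it suffices to compute $\kappa_1$. Choose $h$ with $2^h\le m<2^{h+1}$. Halve the sequence of edges $h$ times, as evenly as possible. This gives nested partitions at levels $j=h,\dots,0$. Level $j$ has $2^{h-j}$ blocks, each with between $2^j$ and $2^{j+1}$ edges.

Let $b_j(w)$ be the sum of the minimum weights of the level-$j$ blocks, and put
$$\Gamma(w)=w(E)+\sum_{j=0}^h2^jb_j(w).$$
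Every $2^j$-separator meets every level-$j$ block. Conversely, one edge from each such block forms a $2^{j+2}$-separator. Thus $g_{2^{j+2}}\le b_j\le g_{2^j}$. Since also $g_2\le g_1=w(E)$, we get $\Gamma=\Theta(\Sigma)=\Theta(\mathsf{OPT})$.

Fix a level-$0$ block. Let $a_j$ be the minimum of $w$ on the level-$j$ block containing it, and let $a'_j$ be the same minimum for $w^{\downarrow1}$. Summing $\sum_ja_j$ over all $2^h$ level-$0$ blocks gives $\sum_j2^jb_j(w)$.

*Upper bound.* The sequence $a_j$ is non-increasing. So the indices with $a_j\ge j+2$ form an initial segment $\{0,\dots,k-1\}$, possibly empty. Put $A=\sum_{j<k}a_j\ge k^2/2$.

For $j<k$, the level-$j$ block contains a collapsed edge with probability at most $2^{j+1}e^{-j-2}<1/2$. Hence $A'=\mathbb E\sum_ja'_j$ satisfies $A'\ge A/2\ge k^2/4$. It also satisfies $A'\ge h+1$, and therefore $A'\ge k\sqrt{h+1}/2$. For $j\ge k$ we have $a_j<k+2$, so
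$$\sum_ja_j\le A+(k+2)(h+1)\le\big(4+2\sqrt{h+1}\big)A'.$$
Sum over the blocks and use $w(E)\le2\,\mathbb E\,w^{\downarrow1}(E)$. This gives $\kappa_1(P_n)=O(\sqrt{\log n})$.

*Lower bound.* Give every edge weight $W=\sqrt{h+1}$. Then $\Gamma(w)\ge2^h(h+1)W$. With $q=1/(1+e^W)$, we have $\mathbb E\,a'_j\le1+We^{-q2^j}$. Since $\sum_je^{-q2^j}=O(\log(1/q))=O(W)$,
$$\mathbb E\,\Gamma(w^{\downarrow1})=O\big(2^h(h+1+W^2)\big)=O\big(2^h(h+1)\big).$$
Hence $\kappa_1(P_n)=\Omega(W)$. ∎

## 6 A Lower Bound for Polynomial-time Algorithms

**Theorem 3** (Formalization of Result 3). *Let $0<\varepsilon\le1$.*

*(a) For every integer $t\ge\max\{3,1/\varepsilon\}$, there is a planar graph $G$ with $t\le n\le t^{O(1)}$ and $\kappa_\varepsilon(G)=\Omega(\log n/\varepsilon)$.*

*(b) Suppose that a polynomial-time $(\varepsilon,\varepsilon/n)$-DP algorithm is $(r(n)\ln n/\varepsilon,\,0)$-accurate on all connected $n$-vertex graphs, for all $n$. Then HC on $N$-vertex graphs with nonnegative weights has a randomized algorithm with expected ratio $O(r(n))$, for some $n$ with $N\le n\le(N/\varepsilon)^{O(1)}$. Its running time is polynomial in the input size and $1/\varepsilon$.*

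For fixed $\varepsilon$, beating $O(\log^{1.5}n)$ privately would thus improve the non-private $O(\sqrt{\log n})$ ratio of [CC17]. That paper also rules out every constant non-private ratio under the Small Set Expansion hypothesis. If the hypothesis holds against randomized algorithms, the worst-case optimal private ratio $O(\log n/\varepsilon)$ cannot be reached in polynomial time.

**The construction.** Take a non-private instance on $N\ge2$ vertices, with weights not all zero, and an integer $t\ge\max\{N,3,1/\varepsilon\}$. Scale its largest weight to $N^3$, and replace the weight $c$ of each pair by $\lfloor c\rfloor+1$. This raises every cost by at most $N^3$, which is at most the optimum, so it loses a factor of at most $2$.

Multiply all weights by $t^2$ and regard the result as an unweighted multigraph $H$. Let $H$ have $M$ edges and maximum degree $\Delta\le t^{O(1)}$. Then
$$\mathsf{OPT}_H\ge2M\ge Nt^2.\tag{6}$$

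> **The graph $G$ and its weights**
>
> 1. Set $W=\ln t/\varepsilon$ and $L=t^2$. Let $B$ be the least power of two with $B\ge W\Delta L$.
> 2. For each vertex $v$ of $H$, set $\ell_v=\lceil B/\deg v\rceil$, which is at least $L$.
> 3. Replace each edge $uv$ by a path with $\ell_u+\ell_v$ internal vertices, called a *thread*. The first $\ell_u$ edges from $u$ form a *leg* of $u$, and likewise for $v$. One *middle edge* joins the two legs.
> 4. Let $w_e=W$ for every edge.

The graph $G$ is simple and connected, with $m\le NB+3M\le3NB$ and $t\le n\le t^{O(1)}$.

**Lemma 6.1.** $\mathbb E\,\mathsf{OPT}(w^{\downarrow\varepsilon})=O(B\cdot\mathsf{OPT}_H)$.

*Proof.* Each edge collapses with probability $1/(1+t)$. The probability that some $L$ consecutive edges of a thread contain no collapsed edge is at most $me^{-t/2}$. This event contributes at most $Wnm\cdot me^{-t/2}=O(1)$ to the expectation. Outside it, we bound $g_s=g_s(w^{\downarrow\varepsilon})$ in three ranges.

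- *Scales $s<4\Delta L$.* Remove the first edge, the last edge and every $s$-th edge of each thread. This is an $s$-separator, so $g_s\le W(2M+m/s)$.

- *Scales $4\Delta L\le s<4B$.* Take the separator just described for $s/2$. Move each of its edges by fewer than $L$ positions to a collapsed edge of the same thread. A component containing a vertex of $H$ now has at most $\Delta L$ vertices. Any other component has at most $s/2+2L\le s$ vertices. So $g_s\le2M+2m/s$.

- *Scales $s\ge4B$.* Take a minimum $(s/4B)$-separator of $H$. For each of its edges, remove a collapsed edge fewer than $L$ positions from the middle edge of the thread. The resulting components correspond to those in $H$. Each vertex $v$ of $H$ accounts for at most $1+\deg(v)(\ell_v+L)\le4B$ vertices. So $g_s$ is at most the size of the separator of $H$.

Summing over the scales gives
$$\Sigma(w^{\downarrow\varepsilon})\le16W\Delta LM+16BM+2Wm\log_2(2n)+4B\,\Sigma_H.$$
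The first two terms are $O(BM)$. The third is $O(NBt\log^2t)=O(NBt^2)$. The lemma now follows from (6) and Proposition 2.1. ∎

**Lemma 6.2.** *From any tree $T$ for $G$, one can compute in polynomial time a tree $T_H$ for $H$ with*
$$\mathsf{cost}_H(T_H)\le\frac{24}{WB}\,\mathsf{cost}_w(T).$$

*Proof.* For each scale $s$ of $H$, let $F_s=\{e:x_e(T)>sB/2\}$. This is an $(sB/2)$-separator of $G$. Call a vertex of $H$ *damaged* if at least half of its legs meet $F_s$. Let $F'_s$ consist of the edges of $H$ that have a damaged endpoint or whose thread meets $F_s$. The legs are edge-disjoint, so $|F'_s|\le3|F_s|$.

Consider a component of $H-F'_s$ with at least two vertices. Its vertices are undamaged and lie in one component of $G-F_s$. Each of them brings at least $B/2$ vertices on its intact legs, so there are at most $s$ of them. Thus $F'_s$ is an $s$-separator of $H$. Proposition 2.1 gives a tree of cost at most
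$$6\sum_ss|F_s|\le6\sum_e\ \sum_{\text{scales }s<2x_e(T)/B}s\le\frac{24}B\sum_ex_e(T)=\frac{24}{WB}\,\mathsf{cost}_w(T).\qquad∎$$

**Proof of Theorem 3.** Lemma 6.2 gives $\mathsf{OPT}(w)\ge WB\cdot\mathsf{OPT}_H/24$. With Lemma 6.1, we get $\kappa_\varepsilon(G)=\Omega(W)=\Omega(\log n/\varepsilon)$. For $N=2$, the graph $G$ is a union of internally disjoint paths between two vertices, and so it is planar. This proves (a).

For (b), take the least admissible $t$. Sample $w^{\downarrow\varepsilon}$, run the private algorithm on it to get $T$, and output $T_H$. Lemmas 6.2, 4.1 and 6.1 give
$$\mathbb E\,\mathsf{cost}_H(T_H)\le\frac{24}{WB}\cdot\frac52\cdot\frac{r(n)\ln n}{\varepsilon}\cdot O(B\cdot\mathsf{OPT}_H)=O(r(n))\cdot\mathsf{OPT}_H.\qquad∎$$

## 7 An Extension to the Balanced Sparsest Cut

Lemmas 3.1 and 3.2 do not use the structure of HC. Let $\mathcal F$ be any nonempty family of nonempty edge sets, and consider the problem of minimizing $w(F)$ over $F\in\mathcal F$. Define $\kappa^{\mathcal F}_\varepsilon$ and $\rho^{\mathcal F}_{\varepsilon,0}$ as before, using this objective.

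**Proposition 7.1.** *With $\eta=\max\{1,\varepsilon\}$,*
$$\tfrac12\kappa_\varepsilon^{\mathcal F}\le\rho^{\mathcal F}_{\varepsilon,0}\le192\,(\eta/\varepsilon)\,\kappa^{\mathcal F}_\eta.$$

*Proof.* For the lower bound, repeat Lemma 4.1 with $x_e$ the indicator that $e$ is chosen. Pure privacy gives $a\le e^{\varepsilon w_e}b$, so the factor $5/2$ becomes $2$.

For the upper bound, fix a finite set of inputs. Lemmas 3.1 and 3.2 and the minimax step of Lemma 3.4 give a mechanism on these inputs that satisfies (2) and has ratio $12\kappa_\eta^{\mathcal F}$. Each of these requirements is a closed condition on the output distributions of at most two inputs. By Tychonoff's theorem, one mechanism meets them on all of $\mathcal W$.

Run this mechanism on $y_e=\max\{1,w_e/K\}$, where $K=16\eta/\varepsilon$. The result is $\varepsilon$-DP by (2). Since $y\le w\le Ky$, it loses a further factor of at most $K$. ∎

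The proposition covers shortest paths, matchings and balanced minimum cuts. It also covers the $1/3$-balanced sparsest cut up to a factor $3/2$, since the smaller side has between $n/3$ and $n/2$ vertices.

**Remark 7.2.** Take $\varepsilon=1$ and give each edge of a long path weight $\frac12\ln n$. With probability $1-e^{-\Omega(\sqrt n)}$, some edge in the middle third collapses. The balanced cut therefore has price $\Omega(\log n)$ on the path, while HC has price $\Theta(\sqrt{\log n})$. So an analysis that bounds the ratio of the tree by the worst ratio of its recursive cuts, as in [DGU+25], cannot be tight on every graph.

## 8 Conclusion and Discussion

For fixed $\varepsilon$, the price of weight privacy on a graph is, up to a constant factor, the drop in the optimum that independent collapses can cause. This also answers the three questions of [DGU+25] up to constant factors:

- Their worst-case ratio is optimal without a time limit. In polynomial time, it can improve only with the non-private ratio.
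- The achievable pairs of multiplicative and additive error are those of Definition 3.
- Approximate DP with $\delta\le\varepsilon/n$ does not help on any graph.

**Limitation and open problems.** SmoothTree-DP takes exponential time, and we do not know how to estimate $\kappa_\varepsilon(G)$ efficiently. Can ratio $O(\sqrt{\log n}\cdot\kappa_1(G)/\varepsilon)$ be reached in polynomial time for $\varepsilon\le1$? Also, as $\varepsilon\to0$, our bounds for an individual graph can differ by a factor $O(1/\varepsilon)$. Closing this gap remains open.

## A More Preliminaries

**Proof of Proposition 2.1.** For part 1, the maximal clusters of size at most $s$ partition $V$. Every edge with $x_e(T)\le s$ lies inside one of them.

For part 2, let $h=\lceil\log_2n\rceil$ and $\Pi_h=\{V\}$. For $0\le j<h$, let $\Pi_j$ be the partition into components left after removing $\bigcup_{j\le i<h}F_{2^i}$. These partitions are nested, and each part of $\Pi_j$ has at most $2^j$ vertices. Refine them to a binary tree $T$.

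Every edge lies in $F_1$. If $j$ is the largest index with $e\in F_{2^j}$, then $e$ lies inside a part of $\Pi_{j+1}$. Thus $x_e(T)\le2^{j+1}$, which gives the cost bound.

For part 3, applying part 2 to minimum separators gives $\mathsf{OPT}\le2\Sigma$. Conversely, apply part 1 to an optimal tree $T$. The scales below $x_e(T)$ sum to less than $2x_e(T)$, so $\Sigma\le2\,\mathsf{OPT}$. ∎

## B Additional Related Work

**Hierarchical clustering with differential privacy.** For constant $\varepsilon$, Eliáš et al. [EKK+26] obtain ratio $O(\sqrt{\log n})$ with additive error $\tilde O(n^2)$ in polynomial time under approximate edge-level DP. Liu and Meng [LM26] give tight bounds for the underlying cut release problem. Imola, Pagh and Retschmeier [IPR26] prove additive lower bounds for HC that depend on the graph, including $\Omega(n^2/\varepsilon)$ on bounded-degree expanders under approximate DP. These results concern additive error and do not assume a minimum weight. The spanning tree lower bound in [IPR26] hides light edges among edges of weight $\Theta(\log n/\varepsilon)$, as our Section 6 does.

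**Optimality on each graph.** The closest precedent for our question is the work of Hladík and Tětek [HT24]. They show that input perturbation attains the optimal additive error for spanning trees on every graph, up to a factor $O(\log n)$. Beimel, Nissim and Stemmer [BNS13] characterize pure private learning by probabilistic representations, and they extend that notion to optimization. Multiplicative lower bounds of order $\log m/\varepsilon$, for set cover with $m$ sets, go back to Gupta et al. [GLM+10].
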